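\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FW}{\overline{\mathrm{FWER}}}
\newcommand{\M}{\mathcal{M}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The price of adaptivity and discarding in online FWER control\\ for arbitrarily dependent $z$-tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive online test procedures imitate an oracle that spends its error budget only on exact null hypotheses. We determine how closely this oracle can be approached if the familywise error rate (FWER) must be controlled at a level $\alpha\le 1/4$ for one-sided $z$-tests under arbitrary dependence. The regret is the expected total shortfall of the test levels, in the worst case over streams whose nonzero effects have size at least $\Delta$ and in which a fixed positive share of the hypotheses are exact nulls. For every regular spending sequence $(\gamma_t)$ and every sample size $n$, we prove a lower bound on the regret of all online procedures. A procedure tuned to $\Delta$ and to that share attains the bound up to a constant factor, with exact error control for infinitely many hypotheses. For $\gamma_t\propto t^{-2}$, the minimax regret is $\exp\{-n\Delta^2/6+o(n)\}$ for adaptivity alone and $\exp\{-n\Delta^2/8+o(n)\}$ if conservative nulls are also to be discarded. For adaptivity alone and $\gamma_t\propto t^{-q}$, closed Alpha-Spending is optimal up to a constant factor if and only if $q\ge2$. For other regular sequences, the minimax regret can tend to zero arbitrarily slowly.
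\end{abstract}

\section{Introduction}

In online multiple testing \citep{FS}, hypotheses arrive one at a time, and each is decided before the next is seen. The FWER can be controlled by distributing the level $\alpha$ along a spending sequence, but this wastes budget on false hypotheses and on conservative true ones. \citet{TR} reduce these two losses by adaptivity and by discarding, respectively. Their guarantees need independence or a known local dependence structure, which may be unavailable when control groups or databases are shared.

\citet{JFB} showed that adaptivity is possible under arbitrary dependence in an asymptotic sense. Their procedures use consistent weights, control the FWER for each fixed number of hypotheses as the sample size grows, and have levels that converge to those of an oracle. They give no rate of convergence. They also note that they have no guarantee for an infinite stream, and they leave discarding as an open problem. It is therefore natural to ask how well any online procedure can imitate the oracle at a given sample size.

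We answer this question, up to constant factors, in the normal model of their examples. The restrictions are $\alpha\le1/4$, a regular spending sequence, and a regret that is evaluated on streams with separated effects and a positive share of exact nulls (Assumption~\ref{ass:reg} and Definition~\ref{def:regret}). Let $\beta(x)$ be the type II error of the level-$x$ test at the smallest nonzero effect. Then the minimax regret is of the order
\[
\alpha\sum_{t\ge1}\gamma_tu_t,\qquad\text{where } u_t \text{ solves}\quad u=\beta\big(\alpha\gamma_t\max\{u^d,tu^2\}\big).
\]
Here $d=0$ stands for adaptivity alone and $d=1$ for adaptivity with discarding. The lower bound covers procedures that use the full data or randomization. It also covers procedures without exact error control, for which it bounds a combination of regret and error inflation. The upper bound is attained by a procedure that is valid for all means, all sample sizes and infinitely many hypotheses.

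Several ingredients have offline precedents. Plug-in Bonferroni tests were studied by \citet{FG} and, under block dependence, by \citet{GS}. \citet{BR} use Markov's inequality to make adaptive false discovery rate procedures valid under arbitrary dependence, and our upper bound uses it for a similar purpose. Removing clearly conservative nulls by a preliminary test is standard for moment inequalities \citep{Hansen,RSW,CCK}. In particular, \citet{RSW} pay for the preliminary step with a Bonferroni correction, as we do early in the stream. Our lower bound starts from the classical device of putting rejections on disjoint events \citep{Hommel,LR}. Its new part adds events on which some true nulls pass for other hypotheses, at all time scales simultaneously. In the online setting, \citet{Hao} prove lower bounds for a different regret, a weighted count of wrong decisions, and \citet{XFR} improve false discovery rate procedures under arbitrary dependence. We know of no published matching bounds for the problem considered here.

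Section~\ref{sec:pre} fixes the model and recalls the relevant procedures. Section~\ref{sec:main} contains the new procedure and the lower bound. In Section~\ref{sec:rates} we evaluate the bounds for concrete spending sequences, and Section~\ref{sec:disc} discusses their scope. The proof of error control and the rate calculations are deferred to the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and model set-up}

At step $i$ we test $H_i:\mu_i\le0$ using a data set $\mathcal X_i$ of $n$ independent $\mathcal N(\mu_i,1)$ observations. The test statistic is $Z_i=n^{1/2}\overline X_i$ and the $p$-value is $P_i=1-\Phi(Z_i)$. The joint law of $\mathcal X_1,\mathcal X_2,\dots$ can be any law with these marginals. An \emph{online procedure} is a sequence of levels $\alpha_i\in[0,1]$, where $\alpha_i$ is a measurable function of $\mathcal X_1,\dots,\mathcal X_{i-1}$ and of an independent random seed. It rejects $H_i$ if $P_i\le\alpha_i$. Its worst-case error rate is
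\[
\FW=\sup\PB(P_i\le\alpha_i\text{ for some $i$ with }\mu_i\le0),
\]
where the supremum is over all real mean sequences and all joint laws. By monotone convergence, this is also the supremum over all finite numbers of hypotheses.

Throughout, $\alpha\in(0,1/4]$, $\Delta>0$ and $\pi_0\in(0,1)$ are given. We put $\delta=n^{1/2}\Delta$ and
\[
\beta(x)=\Phi\{-\Phi^{-1}(x)-\delta\},\qquad x\in[0,1].
\]
This function is convex, decreases strictly from $1$ to $0$, and is its own inverse. The distribution function of $P_i$ is convex if $\mu_i\le0$ and concave if $\mu_i\ge0$. We write $x_+=\max\{x,0\}$, and $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$.

\begin{assumption}[Regular spending sequence]\label{ass:reg}
The numbers $\gamma_t>0$ sum to one, $t\gamma_t$ is non-increasing, and $t^Q\gamma_t$ is non-decreasing for some $Q>1$.
\end{assumption}

This assumption is in force in the whole paper. With $a_t=\alpha\gamma_t$ it gives
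\begin{equation}\label{eq:reg}
t/s\le a_s/a_t\le(t/s)^Q\qquad(s\le t).
\end{equation}
It holds for $\gamma_t\propto t^{-q}$ with $q>1$ and for $\gamma_t\propto1/\{(t+1)\log^r(t+1)\}$ with $r>1$.

\subsection{Existing procedures and the oracle}

\emph{Closed Alpha-Spending} \citep{FBB} uses the levels
\begin{equation}\label{eq:closed}
\alpha_i=a_{t_i},\qquad t_i=1+\sum_{j<i}\one\{P_j>\alpha_j\}.
\end{equation}
Until the first false rejection, the $k$-th true hypothesis is tested at a level of at most $a_k$. Hence $\FW\le\alpha$.

\emph{ADDIS-Spending} \citep{TR} advances the counter only for $p$-values of moderate size. With symmetric thresholds, its levels are
\begin{equation}\label{eq:addis}
\alpha_i=(1-2\lambda)a_{t_i},\qquad t_i=1+\sum_{j<i}\one\{\lambda<P_j\le1-\lambda\}.
\end{equation}
Not charging for small $p$-values is called adaptivity, and not charging for large ones is called discarding.

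The \emph{continuous spending} procedures of \citet[Section~3.4]{JFB} use levels proportional to $f(1+\sum_{j<i}\xi_j)$ for a continuous non-increasing function $f$. Their weights $\xi_j$ converge in probability to $1-\lambda$ if $\mu_j=0$ and to $0$ if $\mu_j>0$. If all means are non-negative, the limit of the $i$-th level is thus a function of
\[
\tau_i=1+\#\{j<i:\mu_j=0\}.
\]
Accordingly, we call $a_{\tau_i}$ the \emph{oracle level}. When negative means occur, this oracle also discards perfectly.

\section{The price of adaptivity and discarding}\label{sec:main}

\subsection{Regret and critical miss rates}

\begin{definition}[Regret]\label{def:regret}
Let $\M_1$ be the set of mean sequences such that, for every $i$, we have $\tau_i\ge\pi_0i$ and either $\mu_i=0$ or $|\mu_i|\ge\Delta$. Let $\M_0$ consist of the non-negative sequences in $\M_1$. For $d\in\{0,1\}$, the \emph{regret} of an online procedure is
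\[
R_d=\sup\sum_{i\ge1}\E(a_{\tau_i}-\alpha_i)_+,
\]
where the supremum is over $\mu\in\M_d$ and all joint laws. We write $R_d^{\mathrm{ind}}$ if it is restricted to independent data sets. The \emph{minimax regret} $R_d^*$ is the infimum of $R_d$ over all procedures with $\FW\le\alpha$.
\end{definition}

The regret is the part of the oracle's budget that a procedure fails to deliver. If $P_i$ is uniform and independent of the past, the $i$-th term is the probability that the oracle rejects $H_i$ and the procedure does not. The classes $\M_d$ serve only to measure regret. Error control is required for all means.

For procedures based on a counter, the regret is governed by the probability of a \emph{miss}, by which we mean a charge for a hypothesis with nonzero mean.

\begin{lemma}\label{lem:count}
Let $\mu\in\M_1$, $c\in(0,1]$ and $\alpha_i=ca_{t_i}$, where $t_i\le\max\{\lceil\pi_0i\rceil,1+\sum_{j<i}\xi_j\}$ and $\xi_j\in\{0,1\}$. Suppose that $(v_j)$ is non-negative and non-decreasing, and that $\PB(\xi_j=1)\le v_j$ whenever $\mu_j\ne0$. Then
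\[
\sum_i\E(a_{\tau_i}-\alpha_i)_+\le\alpha\pi_0^{-Q}\Big(1-c+\frac Q{\pi_0}\sum_i\gamma_iv_i\Big).
\]
\end{lemma}

\begin{proof}
Let $M_i=\sum_{j<i,\,\mu_j\ne0}\xi_j$. Then $t_i\le\tau_i+M_i$, so \eqref{eq:reg} gives
$a_{t_i}\ge a_{\tau_i}(1+M_i/\tau_i)^{-Q}\ge a_{\tau_i}(1-QM_i/\tau_i)$. Therefore
\[
(a_{\tau_i}-\alpha_i)_+\le a_{\tau_i}(1-c+QM_i/\tau_i).
\]
Now use $\tau_i\ge\pi_0i$, $a_{\tau_i}\le\pi_0^{-Q}a_i$ and $\E M_i\le iv_i$.
\end{proof}

As a point of comparison, we first record what is possible without dependence.

\begin{example}[Independent data sets]\label{ex:ind}
Take the counter in \eqref{eq:addis} and the unscaled levels $\alpha_i=a_{t_i}$. We combine the ADDIS and \v{S}id\'ak arguments of \citet{TR}. By convexity, every null $p$-value satisfies
\[
\PB(P_j\le a_t)\le\frac{a_t}{1-2\lambda}\,\PB(\lambda<P_j\le1-\lambda).
\]
The counter leaves the value $t$ at most once. Given the history up to its arrival at $t$, the probability of a false rejection during its stay is therefore at most $a_t/(1-2\lambda)$. So the FWER under independence is at most $1-\prod_t\{1-a_t/(1-2\lambda)\}$. Since $\prod_t(1-a_t)>1-\alpha$, this is below $\alpha$ for a small $\lambda>0$ that does not depend on $n$. By Lemma~\ref{lem:count}, the regret is at most a constant times $\beta(\lambda)=\exp\{-n\Delta^2/2+o(n)\}$. This holds for both values of $d$ and every regular spending sequence.
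\end{example}

Under arbitrary dependence, the following quantities take the place of $\beta(\lambda)$.

\begin{definition}[Critical miss rates]\label{def:u}
For $d\in\{0,1\}$ and $t\ge1$, let $u_t\in(0,1)$ be the solution of
\begin{equation}\label{eq:fix}
u=\beta\big(a_t\max\{u^d,tu^2\}\big).
\end{equation}
We put $\lambda_t=a_t\max\{u_t^d,tu_t^2\}$ and $S_d=\sum_t\gamma_tu_t$.
\end{definition}

The right side of \eqref{eq:fix} is continuous and non-increasing in $u$, positive at $0$ and below one at $1$. So the solution exists and is unique. The right side is non-decreasing in $t$. Hence $u_t$ is non-decreasing, and $\lambda_t=\beta(u_t)$ is non-increasing. Moreover,
\begin{equation}\label{eq:lam}
a_tu_t\max\{1,tu_t\}\le\lambda_t\le ta_t\le\alpha,
\end{equation}
with equality on the left if $d=1$.

\begin{remark}
The following heuristic explains \eqref{eq:fix}. To achieve the miss rate $u$, a procedure must waive the charge on a region of null probability $\lambda=\beta(u)$. Under dependence, a fraction $u$ of the nulls near time $t$ can fall into this region together, on an event of probability $\lambda/u$. This raises each of the next $t$ levels by about $ua_t$. The probability of the event matches the total increase when $\lambda=ta_tu^2$. Early in the stream, the two tails behave differently. Waiving the charge for $P_t\le a_t$ is free, because a null with such a $p$-value has already caused an error. Waiving it for $P_t>1-\lambda$ costs about $\lambda$, which has to be balanced against the loss $a_tu$.
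\end{remark}

\subsection{A test procedure with exact error control}

Define the constants
\[
A=\frac{\pi_0^{-Q}-1}{1-\pi_0},\qquad B=A+2+\pi_0^{-Q},\qquad c=\frac1{1+BS_d}.
\]
We propose the weights and test levels
\begin{equation}\label{eq:proc}
\xi_j=\one\{c\lambda_j<P_j\le1-d\,c\lambda_j\},\qquad
t_i=\max\Big\{\lceil\pi_0i\rceil,\ 1+\sum_{j<i}\xi_j\Big\},\qquad
\alpha_i=ca_{t_i}.
\end{equation}
In contrast to \eqref{eq:addis}, the thresholds shrink along the stream and the counter has a floor.

\begin{theorem}\label{thm:upper}
Let $\alpha\le1/4$ and let Assumption~\ref{ass:reg} hold. For every $n$ and $d\in\{0,1\}$, the procedure \eqref{eq:proc} satisfies
\[
\FW\le\alpha\qquad\text{and}\qquad R_d\le C_2\,\alpha S_d,
\]
where $C_2=\pi_0^{-Q}\{B+Q(1+B)/\pi_0\}$.
\end{theorem}

The proof is in the Appendix. Error control holds for all means, including nulls that are only slightly conservative. A wrong choice of $\Delta$ or $\pi_0$ therefore affects only the regret.

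\subsection{Main result}

We now construct a family of distributions on which no procedure can do substantially better. Let $U$ be the uniform distribution on $[0,1]$, and let $G$ be the law of $P_i$ when $\mu_i=(-1)^d\Delta$. The first lemma isolates a part of $G$ that a null $p$-value can imitate. A null $p$-value drawn from this part will be called a \emph{decoy}.

\begin{lemma}\label{lem:decoy}
For every $t$ there is a measure $F_t$ of total mass $u_t/2$ such that
\[
F_t\le G,\qquad F_t\le(u_t/\lambda_t)\,U,\qquad F_t([0,a_t/2])=0.
\]
\end{lemma}

\begin{proof}
Write $u=u_t$ and $\lambda=\lambda_t\le1/4$. The density $g=-\beta'$ of a $p$-value with mean $\Delta$ is non-increasing, and $\int_\lambda^1g=u$. If $g(\lambda)\ge u/\lambda$, take the density $u/\lambda$ on $(\lambda/2,\lambda]$. Otherwise $g\le u/\lambda$ on $(\lambda,(1+\lambda)/2]$, and $g$ has mass at least $u/2$ there. In that case, take the multiple of $g$ on this interval that has mass $u/2$. In both cases the measure lives on $(\lambda/2,5/8]$. For $d=0$ we are done, since $\lambda\ge a_t$. For $d=1$ we apply the reflection $p\mapsto1-p$, after which the measure lives on $[3/8,1]$.
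\end{proof}

\emph{A random configuration.} Let $K=\max\{4,\lceil2/(1-\pi_0)\rceil\}$ and $\eta=(K+2)^{-Q-1}\le1/36$. The letter $T$ will always range over $1,2,4,8,\dots$. Consider the disjoint blocks
\[
I_T=\{KT+1,\dots,KT+T\},\qquad J_T=\{KT+T+1,\dots,KT+2T\}.
\]
Decoys will be placed in $I_T$ and will cause additional errors in $J_T$. Let the variables $\rho_T$ be independent and uniform on $[0,1]$. Given $\rho$, draw independent labels $h_j\sim\mathrm{Bernoulli}(\rho_T)$ for $j\in I_T$, and put $h_j=0$ for all other $j$. Set $\mu_j=(-1)^d\Delta h_j$, and write $\tau_i(h)$ for the oracle counter. We have $\tau_i(h)=i$ for $i\le K$, and
\begin{equation}\label{eq:tau}
\tau_i(h)\ge i-2T\ge\max\{\pi_0i,2T\}\qquad(KT<i\le2KT).
\end{equation}
Thus $\mu\in\M_d$. The marginal law of $P_j$ is $G_j=U$ if $h_j=0$ and $G_j=G$ if $h_j=1$.

\emph{A joint law for each configuration.} Fix $(\rho,h)$ and define
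\[
m_T=\max\{1,Tu_T\},\qquad y_T=\eta a_Tm_T/T,\qquad b_j=a_{\tau_j(h)}.
\]
Let $b_j'=b_j+y_T$ if $j\in J_T$, and $b'_j=b_j$ if $j$ lies in no $J_T$. For $j\in J_T$, \eqref{eq:reg} gives $b_j\ge(K+2)^{-Q}a_T\ge y_T$. Together with \eqref{eq:tau}, this shows that
\begin{equation}\label{eq:zones}
\sum_{j:h_j=0}b_j=\alpha,\qquad\sum_{j:h_j=0}b_j'\le2\alpha\le\frac12,\qquad b_j'\le\frac{a_T}2\quad(j\in I_T).
\end{equation}
Let $\Omega_i=\{p:p_j>b_j'\text{ for all $j\ne i$ with }h_j=0\}$. We define two kinds of measures on sequences of $p$-values.

First, for each $i$ with $h_i=0$, let $\nu_i$ be $b_i$ times the law $\bigotimes_jG_j$ conditioned on $\Omega_i\cap\{p_i\le b_i\}$.

Second, consider each $T$ with $\rho_T\in[1/4,1/2]$. Put $\rho_T'=\rho_T/(1-u_T/2)\in[1/4,1]$ and define the probability measures
\begin{equation}\label{eq:tilde}
G_j^T=\begin{cases}
(G-F_T)/(1-u_T/2)&\text{if }j\in I_T,\ h_j=1,\\
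\{(1-\rho_T')U+\rho_T'F_T\}/(1-\rho_T)&\text{if }j\in I_T,\ h_j=0,\\
G_j&\text{if }j\notin I_T.
\end{cases}
\end{equation}
For $i\in J_T$, let $\tilde\nu_i$ be the restriction, without normalization, of $\bigotimes_jG_j^T$ to $\Omega_i\cap\{b_i<p_i\le b_i'\}$. For all indices not covered by these definitions, $\nu_i$ or $\tilde\nu_i$ is zero.

\begin{lemma}\label{lem:coupling}
For every $(\rho,h)$ there is a probability measure with marginals $G_j$ that is at least $\nu=\sum_i(\nu_i+\tilde\nu_i)$.
\end{lemma}

\begin{proof}
The $\nu_i$ have total mass $\alpha$. The $\tilde\nu_i$ have total mass at most
\[
\sum_TTy_T\le\eta\sum_TTa_T\le2\eta\alpha\le\eta/2.
\]
So $\nu$ has mass $\|\nu\|<1$. We claim that its $j$-th marginal satisfies $\nu^{(j)}\le G_j$.

If $h_j=1$, then $G_j^T\le2G$, and hence $\nu^{(j)}\le(\alpha+\eta)G\le G$.

Now let $h_j=0$. Only $\nu_j$ and $\tilde\nu_j$ contribute on $[0,b_j']$. Their marginals are at most $U$ and live on disjoint intervals. On $(b_j',1]$, the $\nu_i$ together contribute at most $\alpha U/(1-b_j')\le U/2$. Since $G_j^T\le U+2F_T\one\{j\in I_T\}$, the $\tilde\nu_i$ contribute at most $(\eta/2)U$ plus, if $j\in I_T$, the measure
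\[
2Ty_TF_T\le2\eta\,\frac{a_Tm_Tu_T}{\lambda_T}\,U\le2\eta U.
\]
Here we used Lemma~\ref{lem:decoy} and \eqref{eq:lam}. As $1/2+5\eta/2<1$, the claim follows. The required probability measure is
\[
\nu+(1-\|\nu\|)\bigotimes_j\frac{G_j-\nu^{(j)}}{1-\|\nu\|}.\qedhere
\]
\end{proof}

These distributions do not depend on the procedure. We now average the FWER over them.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha\le1/4$ and let Assumption~\ref{ass:reg} hold. For every $n$, $d\in\{0,1\}$ and every online procedure,
\[
\FW-\alpha+3R_d^{\mathrm{ind}}\ge C_1\,\alpha S_d,\qquad\text{where } C_1=2^{-Q-7}\eta.
\]
\end{theorem}

\begin{proof}
We may assume that $R=R_d^{\mathrm{ind}}$ is finite. A normal sample consists of its mean and an independent vector of residuals, whose law does not depend on $\mu_i$. We generate all residual vectors independently and include them in the seed. Any joint law of the $p$-values with marginals $G_j$ then yields data sets from the model, and $\alpha_i$ is a function of $P_1,\dots,P_{i-1}$ and the seed. The seed is integrated out in all expressions below.

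Let $\Pi$ be the law of $(h,P)$ when $(\rho,h)$ is drawn as above and the $P_j\sim G_j$ are then drawn independently. Put $L_i=\E_\Pi(a_{\tau_i(h)}-\alpha_i)_+$, so that $\sum_iL_i\le R$. By Lemma~\ref{lem:coupling},
\begin{equation}\label{eq:avg}
\FW\ge\E\sum_i\nu_i(p_i\le\alpha_i)+\sum_T\sum_{i\in J_T}\E\,\tilde\nu_i(p_i\le\alpha_i),
\end{equation}
where the expectations are over $(\rho,h)$.

\emph{Step 1: the measures $\nu_i$.} By \eqref{eq:zones}, $\Omega_i$ has probability at least $1/2$ under $\bigotimes_jG_j$. Neither $\Omega_i$ nor $\alpha_i$ involves $p_i$. So for $h_i=0$,
\[
\nu_i(p_i\le\alpha_i)=\E_\Pi(\min\{b_i,\alpha_i\}\mid h,\Omega_i)\ge b_i-2\,\E_\Pi\{(b_i-\alpha_i)_+\mid h\}.
\]
Hence the first term in \eqref{eq:avg} is at least $\alpha-2R$.

\emph{Step 2: data with decoys look like independent data.} Fix $T$ and $i\in J_T$. Draw $(\rho,h)$ and, on the event $E_T=\{1/4\le\rho_T\le1/2\}$, draw $P$ from $\bigotimes_jG_j^T$. In the second line of \eqref{eq:tilde}, we first choose one of the two mixture components, and we call $j$ a decoy if $F_T$ is chosen. Let $D$ be the number of decoys. Let $h'$ be obtained from $h$ by changing the labels of the decoys to $1$.

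Given $\rho$, the triples $(h_j,h'_j,P_j)$ are independent, and $D\sim\mathrm{Binomial}(T,\rho_T'u_T/2)$. For $j\in I_T$,
\begin{align*}
\PB(h_j'=0,\ P_j\in\cdot\mid\rho)&=(1-\rho_T')U,\\
\PB(h_j'=1,\ P_j\in\cdot\mid\rho)&=\rho_T'(G-F_T)+\rho_T'F_T=\rho_T'G.
\end{align*}
So $(h',P)$ is distributed as in the independent model, with $\rho_T'$ in place of $\rho_T$. Restricted to $E_T$, the law of $\rho_T'$ has Lebesgue density $1-u_T/2\le1$ on a subinterval of $[0,1]$. Therefore the law of $(h',P)$, restricted to $E_T$, is at most $\Pi$. In particular,
\begin{equation}\label{eq:dom}
\E\{\one_{E_T}(a_{\tau_i(h')}-\alpha_i)_+\}\le L_i.
\end{equation}

\emph{Step 3: the measures $\tilde\nu_i$.} The map $x\mapsto\min\{y_T,(x-b_i)_+\}$ is non-decreasing and $1$-Lipschitz. Integrating over $p_i$ and using \eqref{eq:dom}, we obtain
\begin{align*}
\E\,\tilde\nu_i(p_i\le\alpha_i)&=\E\big[\one_{E_T}\one_{\Omega_i}\min\{y_T,(\alpha_i-b_i)_+\}\big]\\
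&\ge\E\big[\one_{E_T}\one_{\Omega_i}\min\{y_T,a_{\tau_i(h')}-b_i\}\big]-L_i.
\end{align*}
Since $\tau_i(h')=\tau_i(h)-D$ and $\tau_i(h)\le(K+2)T$, \eqref{eq:reg} gives
\[
a_{\tau_i(h')}-b_i\ge b_iD/\tau_i(h)\ge\eta a_TD/T.
\]
The last minimum is thus at least $(\eta a_T/T)\min\{m_T,D\}$.

Given $(\rho,h,h')$, the event $\Omega_i$ has probability at least $1/2$. Indeed, by Lemma~\ref{lem:decoy} and \eqref{eq:zones}, a decoy never falls into $[0,b_j']$, and all other null $p$-values are uniform.

On $E_T$, the mean $\bar D=\E(D\mid\rho)$ lies in $[Tu_T/8,m_T]$. Hence $\E(D^2\mid\rho)\le\bar D+\bar D^2\le2m_T\bar D$. From $\min\{m_T,D\}\ge D-D^2/(4m_T)$ we get
\[
\E(\min\{m_T,D\}\mid\rho)\ge\bar D/2\ge Tu_T/16.
\]
As $\PB(E_T)=1/4$, it follows that $\E\,\tilde\nu_i(p_i\le\alpha_i)\ge2^{-7}\eta a_Tu_T-L_i$.

\emph{Step 4: summation.} The blocks $J_T$ are disjoint, so \eqref{eq:avg} yields
\[
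\FW\ge\alpha-3R+2^{-7}\eta\sum_TTa_Tu_T.
\]
For $T/2<t\le T$ we have $a_tu_t\le2^Qa_Tu_T$. Hence the last sum is at least $2^{-Q}\alpha S_d$.
\end{proof}

The proportions $\rho_T$ are random so that the single law $\Pi$ serves in \eqref{eq:dom} at every scale. This is why the contributions of all scales add up. Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the main result.

\begin{theorem}\label{thm:main}
Let $\alpha\le1/4$ and let Assumption~\ref{ass:reg} hold. For every $n$, $\Delta>0$ and $d\in\{0,1\}$,
\[
\tfrac13C_1\,\alpha S_d\le R_d^*\le C_2\,\alpha S_d,
\]
where $C_1$ and $C_2$ depend only on $Q$ and $\pi_0$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, use $\FW\le\alpha$ and $R_d\ge R_d^{\mathrm{ind}}$ in Theorem~\ref{thm:lower}.
\end{proof}

\section{Rates for concrete spending sequences}\label{sec:rates}

In this section $\alpha$, $\Delta$, $\pi_0$ and the regular sequence $(\gamma_t)$ are fixed, and $n\to\infty$. The proofs are in the Appendix.

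\subsection{Optimal exponents}

\begin{corollary}\label{cor:rates}
For the regular sequences below, $R_d^*=\exp\{-\kappa\,n\Delta^2/2+o(n)\}$.
\begin{enumerate}
\item[(i)] If $\gamma_t\asymp t^{-q}$ and $d=0$, then
\[
\kappa=\begin{cases}(\sqrt{2q}-1)/(\sqrt{2q}+1)&\text{if }1<q\le2,\\ (q-1)/(2q-1)&\text{if }q\ge2.\end{cases}
\]
\item[(ii)] If $\gamma_t\asymp t^{-q}$ and $d=1$, then, with $q_0=(1+\sqrt5)/2$,
\[
\kappa=\begin{cases}(\sqrt{q+1}-1)/(\sqrt{q+1}+1)&\text{if }1<q\le q_0,\\ (q-1)/q^2&\text{if }q_0\le q\le2,\\ 1/4&\text{if }q\ge2.\end{cases}
\]
\item[(iii)] If $\gamma_t\asymp1/\{t\log^r(t+1)\}$ and $d\in\{0,1\}$, then
\[
\kappa=\begin{cases}(r-1)(2-r)/r&\text{if }1<r\le\sqrt2,\\ 3-2\sqrt2&\text{if }r\ge\sqrt2.\end{cases}
\]
\end{enumerate}
\end{corollary}

In every case $\kappa<1/2$, whereas Example~\ref{ex:ind} achieves an exponent of at least $1$ when validity is needed only under independence. For the sequence $\gamma_t\propto t^{-2}$ used in the simulations of \citet{JFB}, we obtain $\kappa=1/3$ without discarding and $\kappa=1/4$ with it.

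\begin{example}[Bootstrap weights]
Consider continuous spending with $f(x)=x^{-2}$, $\lambda=1/2$ and the bootstrap weights of \citet[Example~3.3]{JFB} with resample size $m$. The limiting levels form a regular sequence $a_t\propto(t+1)^{-2}$ with some sum $\alpha'\le\alpha$. Since $\xi_1=\Phi\{-(m/n)^{1/2}Z_1\}$, the second test alone contributes a regret of order $(m/n)^{1/2}$ when $\mu_1=0$. This is $n^{-1/4}$ for the default $m=\lfloor n^{1/2}\rfloor$. Against the same oracle, the procedure \eqref{eq:proc} with $d=0$, run at level $\alpha'$, has regret $\exp\{-n\Delta^2/6+o(n)\}$. No procedure with $\FW\le\alpha'$ has a better exponent.
\end{example}

Unlike under independence, no rate holds for all regular sequences.

\begin{corollary}\label{cor:slow}
For every regular sequence, $R_d^*\to0$. However, for every sequence $\varepsilon_n\to0$ there is a regular spending sequence with $Q=2$ such that $R_d^*\ge\varepsilon_n$ for both values of $d$ and all large $n$.
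\end{corollary}

\subsection{Closed testing procedures}

Closed Alpha-Spending adapts only through its own rejections and needs neither $\Delta$ nor $\pi_0$. The lower bound shows when other uses of the data can improve on it by more than a constant factor.

\begin{corollary}\label{cor:closed}
The regret $R_0^{\mathrm{cl}}$ of \eqref{eq:closed} satisfies $R_0^{\mathrm{cl}}\asymp\sum_ta_t\beta(a_t)$.
\begin{enumerate}
\item[(i)] If $\gamma_t\asymp t^{-q}$, then $R_0^{\mathrm{cl}}/R_0^*$ is bounded in $n$ for $q\ge2$ and grows exponentially in $n$ for $1<q<2$.
\item[(ii)] If $\gamma_t\asymp1/\{t\log^r(t+1)\}$, then $R_0^{\mathrm{cl}}$ is at least of order $n^{1-r}$, although $R_0^*$ is exponentially small.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:disc}

For one-sided $z$-tests and regular spending sequences, the guarantees obtained with consistent weights can be strengthened in three ways at once. Error control can be exact, it can cover an infinite stream, and conservative nulls can be discarded, while the regret on $\M_d$ still tends to zero. Theorem~\ref{thm:lower} shows where these improvements end. Giving up exact control does not avoid the bound: a procedure whose regret is of smaller order than $\alpha S_d$ has a worst-case FWER that exceeds $\alpha$ by at least that order. For $\gamma_t\propto t^{-2}$ and adaptivity alone, no valid procedure improves on the regret of closed Alpha-Spending by more than a constant factor, whatever weights it uses. For more slowly decaying polynomial sequences and for logarithmic ones, the possible gain is exponential.

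The results have some limitations. The constants $C_1$ and $C_2$ are far apart, and the scaling in \eqref{eq:proc} is not optimized for moderate sample sizes. The lower bound concerns the shortfall of the test levels, not average power in a particular mixture model. Geometric spending sequences are not regular in our sense. Finally, the distributions in the lower bound have exactly normal marginals but are not jointly normal. We leave open what the price is when the statistics are known to be jointly normal, and whether one procedure can be optimal for several values of $\Delta$ simultaneously.

\section*{Appendix}
\subsection*{Deferred proofs and derivations}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Regret.} Let $\mu\in\M_d$ and $\mu_j\ne0$. By the convexity of $\beta$,
\[
\PB(\xi_j=1)\le\beta(c\lambda_j)\le u_j+1-c.
\]
Lemma~\ref{lem:count} and $1-c\le BS_d$ give the stated bound.

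\emph{Error control.} Fix any means and any joint law, and define
\[
w_k=1/\max\{1,ku_k\},\qquad\ell_k=ca_k(1+Au_k),\qquad e_k=ca_ku_k.
\]
The $w_k$ are non-increasing, $e_k\le u_k\ell_k$, and $\sum_k\ell_k\le\alpha$. We go through the true hypotheses in order and mark some of them. Let $k(i)$ be one plus the number of marked indices before $i$. A true $H_i$ is marked if and only if
\[
\PB(P_i\le\ell_{k(i)})\ge e_{k(i)}.
\]
This rule is deterministic. Let $i_1<i_2<\cdots$ be the marked indices, so that $i_k\ge k$. Put
\[
Y_k=\one\{\xi_{i_k}=0,\ P_{i_k}>\ell_k\},\qquad
E=\Big\{\sum_kw_kY_k<1\Big\}\cap\bigcap_k\{P_{i_k}>\ell_k\}.
\]

We first bound the levels on $E$. For any $i$, let $k=k(i)\le i$ and $D=\sum_{l<k}Y_l$. Then $D<1/w_k$. As $D$ is an integer, $D\le ku_k$. Consequently
\[
t_i\ge\max\{\pi_0k,k-D\}\ge k\max\{\pi_0,1-u_k\}.
\]
By \eqref{eq:reg} and the convexity of $x\mapsto(1-x)^{-Q}$ on $[0,1-\pi_0]$,
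\[
\alpha_i\le ca_k\max\{\pi_0,1-u_k\}^{-Q}\le\ell_k.
\]
Thus no marked hypothesis is rejected on $E$. An unmarked true $H_i$ can be rejected on $E$ only if $P_i\le x_i=\min\{\ell_k,c\pi_0^{-Q}a_i\}$, where the second bound comes from the floor of the counter. Since the distribution function of $P_i$ is convex,
\begin{equation}\label{eq:unmarked}
\PB(P_i\le x_i)\le x_ie_k/\ell_k\le x_iu_k\le c\pi_0^{-Q}a_iu_i.
\end{equation}

Next we show that, for every marked index,
\begin{equation}\label{eq:marked}
\PB(P_{i_k}\le\ell_k)+w_k\E Y_k\le\ell_k+2e_k.
\end{equation}
Write $P=P_{i_k}$ and drop the index $k$ from $\ell_k$, $e_k$ and $w_k$. Since $\lambda_{i_k}\le\lambda_k$,
\[
\E Y_k\le\PB(\ell<P\le c\lambda_k)+d\,\PB(P>1-c\lambda_k).
\]
If $d=0$ and $ku_k^2\le1$, then $c\lambda_k=ca_k\le\ell$. In all other cases $wc\lambda_k=e$. So $w\PB(\ell<P\le c\lambda_k)\le e$ always holds, which proves \eqref{eq:marked} for $d=0$.

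For $d=1$, let $s=-n^{1/2}\mu_{i_k}\ge0$. It remains to show that
\[
\psi(s)=\Phi\{\Phi^{-1}(\ell)-s\}+w\,\Phi\{\Phi^{-1}(e/w)+s\}
\]
is at most $\ell+e$. Because the index is marked, $s\le s_0=\Phi^{-1}(\ell)-\Phi^{-1}(e)$. We have $\psi(0)=\ell+e$. The map $x\mapsto\Phi\{\Phi^{-1}(x)+s_0\}$ is concave and vanishes at $0$, so
\[
\psi(s_0)\le e+\Phi\{\Phi^{-1}(e)+s_0\}=e+\ell.
\]
The derivative $\psi'(s)$ is a difference of two positive terms. The ratio of the added term to the subtracted one is proportional to $\exp[-s\{\Phi^{-1}(\ell)+\Phi^{-1}(e/w)\}]$. This ratio increases in $s$, because $\ell$ and $e/w$ are at most $1/4$. Hence $\psi'$ can change sign only from negative to positive, and the maximum of $\psi$ on $[0,s_0]$ is attained at an endpoint. This proves \eqref{eq:marked}.

By the union bound and Markov's inequality, $\PB(E^c)$ is at most the sum of the left sides of \eqref{eq:marked}. Adding \eqref{eq:unmarked}, we find that the FWER is at most
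\[
\sum_k(\ell_k+2e_k)+c\pi_0^{-Q}\sum_ia_iu_i=c\alpha(1+BS_d)=\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
By Theorem~\ref{thm:main}, it suffices to evaluate $S_d$. Define
\[
\Gamma(x)=\sum_t\gamma_t\one\{a_t<x\},\qquad\tilde\Gamma(x)=\sum_t\gamma_t\one\{ta_t<x\}.
\]
Both are tail sums of $(\gamma_t)$. Since $\beta$ is its own inverse, $u_t>u$ is equivalent to $a_t\max\{u^d,tu^2\}<\beta(u)$. Hence
\begin{equation}\label{eq:layer}
S_d=\int_0^1\min\big\{\Gamma(\beta(u)/u^d),\ \tilde\Gamma(\beta(u)/u^2)\big\}\,\mathrm du.
\end{equation}
Substitute $u=\Phi(-\delta y)$. Uniformly in $y\in[0,1]$, both $u$ and $|\mathrm du/\mathrm dy|$ equal $\exp\{-y^2\delta^2/2+o(\delta^2)\}$, and $\beta(u)=\exp\{-(1-y)^2\delta^2/2+o(\delta^2)\}$. The range $y>1$ contributes at most $\Phi(-\delta)$. The range $y<0$ contributes at most the value of the integrand at $u=1/2$, because the integrand is non-increasing. These two bounds have the exponents of $y=1$ and $y=0$, so only $y\in[0,1]$ matters.

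If $\gamma_t\asymp t^{-q}$, put $\sigma=1-1/q$. Then $\Gamma(x)\asymp\min\{1,x^\sigma\}$ and $\tilde\Gamma(x)\asymp\min\{1,x\}$. Laplace's principle gives
\[
\kappa=\min_{0\le y\le1}\max\{y^2,\ \chi(y),\ 1-2y\},\qquad\chi(y)=y^2+\sigma\{(1-y)^2-dy^2\}.
\]

(i) Here $\chi(y)\ge y^2$. The parabola $\chi$ has its vertex at $y=\sigma/(1+\sigma)$, with value $(q-1)/(2q-1)$. At the vertex, $\chi(y)\ge1-2y$ holds if and only if $q\ge2$. For $q<2$, the minimum is therefore attained to the right of the vertex, where $\chi(y)=1-2y$. This point is $y=1/(1+\sqrt{2q})$.

(ii) Here $\chi(y)=y^2+\sigma(1-2y)$. It is at least $y^2$ exactly when $y\le1/2$. Its vertex is $y=\sigma$, with value $(q-1)/q^2$. If $q\ge2$, then $\sigma\ge1/2$, and the minimum is $1/4$, attained at $y=1/2$. If $q\le2$, then $\chi(\sigma)\ge1-2\sigma$ is equivalent to $q^2-q-1\ge0$, in which case the vertex is optimal. For $q<q_0$, the minimum is attained where $\chi(y)=1-2y$, at $y=1/(1+\sqrt{q+1})$.

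(iii) Now put $\sigma=1-1/r$. Then $\tilde\Gamma(x)\asymp\min\{1,x^\sigma\}$ and $\Gamma(x)\asymp\{1+(-\log x)_+\}^{1-r}$. The minimum in \eqref{eq:layer} lies between the product of its two entries and the second entry. For $y\in[0,1]$ the first entry is at least of order $\delta^{2-2r}$, so it does not affect the exponent. Thus
\[
\kappa=\min_{0\le y\le1}\big[y^2+\sigma\{(1-y)^2-2y^2\}_+\big].
\]
For $y\ge\sqrt2-1$ the expression equals $y^2$. For $y\le\sqrt2-1$ it equals $(1-\sigma)y^2-2\sigma y+\sigma$, a parabola with vertex $r-1$. The minimum is attained at $y=\min\{r-1,\sqrt2-1\}$, which gives the stated values.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
For fixed $u>0$ we have $\beta(u)\to0$. Hence $S_d\to0$ by \eqref{eq:layer} and dominated convergence.

For the second claim it suffices to achieve $S_d\ge\varepsilon_n$, since $C_1$ depends only on $Q$ and $\pi_0$. Choose positive weights $\omega_k$ with sum one such that $\sum_{k>n}\omega_k\ge4\varepsilon_n$ for all large $n$. Let
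\[
\gamma_t=\sum_k\omega_k\gamma_t^{(k)},\qquad\gamma_t^{(k)}=t^{-q_k}/\zeta(q_k),\qquad q_k\in(1,2].
\]
Every such mixture is regular with $Q=2$. Put $x_n=\Phi(-n^{1/2}\Delta)$, $q_1=2$ and $N_0=1$. Given $q_1,\dots,q_n$, choose $N_n\ge N_{n-1}$ such that $t\gamma_t^{(k)}\le x_n$ for all $k\le n$ and $t\ge N_n$. Then choose $q_{n+1}$ so close to $1$ that $1/\zeta(q_{n+1})\le\min\{x_n,1/(2N_n)\}$.

For every $k>n$ we now have $t\gamma_t^{(k)}\le x_n$ for all $t$, and $\sum_{t\ge N_n}\gamma_t^{(k)}\ge1/2$. At sample size $n$ and for $t\ge N_n$, it follows that $\lambda_t\le ta_t\le x_n$, so that $u_t\ge\beta(x_n)=1/2$. Therefore $S_d\ge\frac14\sum_{k>n}\omega_k\ge\varepsilon_n$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
The levels \eqref{eq:closed} satisfy $\alpha_j\ge a_j$. So the upper bound on $R_0^{\mathrm{cl}}$ follows from Lemma~\ref{lem:count} with $c=1$ and $v_j=\beta(a_j)$.

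For the lower bound, take independent data sets with $\mu_j=\Delta$ if $K$ divides $j$ and $\mu_j=0$ otherwise. This sequence is in $\M_0$. The event that $P_j>a_{\tau_j}$ for all true $H_j$ has probability at least $1-\alpha$ and is independent of the other $p$-values. On this event, induction shows that no true hypothesis is rejected and that $t_j\ge\tau_j$ for all $j$. In particular $\alpha_{Kl}\le a_l$, so
\[
t_i-\tau_i\ge\#\{l:Kl<i,\ P_{Kl}>a_l\}.
\]
By \eqref{eq:reg}, $a_{\tau_i}-a_{t_i}\ge a_i(t_i-\tau_i)/i$ on the same event. Hence
\[
R_0^{\mathrm{cl}}\ge(1-\alpha)\sum_l\beta(a_l)\sum_{Kl<i\le2Kl}\frac{a_i}i\ge\frac{1-\alpha}{2(2K)^Q}\sum_la_l\beta(a_l).
\]
This proves the first claim. As in \eqref{eq:layer}, we have $\sum_t\gamma_t\beta(a_t)=\int_0^1\Gamma(\beta(u))\,\mathrm du$.

(i) With $\sigma=1-1/q$ and $u=\Phi(-z)$, the last integral is of the order of
\[
\int_{\mathbb R}\varrho(z)\,\mathrm dz,\qquad\varrho(z)=\Phi'(z)\,\Phi(z-\delta)^\sigma.
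\]
Its exponent is $\min_y\{y^2+\sigma(1-y)^2\}=(q-1)/(2q-1)$. For $q<2$ this is strictly smaller than $\kappa$, because the minimum defining $\kappa$ is not attained at the vertex of $\chi$.

Now let $q\ge2$. Four independent standard normal variables that all exceed $x$ have a standardized sum above $2x$, so $\Phi(-2x)\ge\Phi(-x)^4$. For $z\ge\delta/3$ we obtain
\[
\beta(u)\ge\Phi(-2\delta/3)\ge\Phi(-\delta/3)^4\ge u^{2q},
\]
which means $\beta(u)/u^2\ge\beta(u)^\sigma$. By \eqref{eq:layer}, $S_0$ is thus at least a constant times $\int_{\delta/3}^\infty\varrho$. Since $(\log\Phi)'(x)>-x$ and $\sigma\ge1/2$, we have
\[
(\log\varrho)'(z)>-z+\sigma(\delta-z)\ge0\qquad(z\le\delta/3).
\]
So the mode $z_0$ of $\varrho$ exceeds $\delta/3$. Moreover, $(\log\Phi)''\in(-1,0)$ gives $(\log\varrho)''\in[-2,-1]$, and therefore
\[
e^{-x^2}\le\varrho(z_0+x)/\varrho(z_0)\le e^{-x^2/2}.
\]
At least a fraction $2^{-3/2}$ of the mass of $\varrho$ thus lies to the right of $z_0$. By Theorem~\ref{thm:main}, $R_0^{\mathrm{cl}}/R_0^*$ is bounded.

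(ii) The range $u\le1/2$ contributes at least $\Gamma(\Phi(-\delta))/2\asymp n^{1-r}$ to the integral. The claim about $R_0^*$ is Corollary~\ref{cor:rates}(iii).
\end{proof}

\end{document}
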